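# Input-Dynamic Distributed Detection of $k$-Cycles Has Exponent One for $k\ge 6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the batch dynamic CONGEST model of Foerster, Korhonen, Paz, Rybicki and Schmid, a fixed network maintains the solution to a graph problem while the input changes in batches. In $k$-cycle detection, each node must know whether it lies on a $k$-cycle of the input graph. For fixed $k\ge5$, a batch of $\alpha$ changes was known to need between $\Omega(\sqrt\alpha/\log\alpha)$ and $O(\alpha)$ rounds.

We show that for every fixed $k\ge6$ the upper bound has the right exponent. For no $\varepsilon>0$ does one algorithm handle all batch sizes in $O(\alpha^{1-\varepsilon})$ rounds, even with randomisation and unlimited memory. The proof combines a large batch with a small one, and we show that simulations across a fixed cut cannot exceed $\sqrt\alpha$ with a single batch size.

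For running times that depend on $\alpha$ alone, the method also gives a deterministic $\Theta(\alpha)$ bound for negative $k$-cycles, $k\ge6$, and an $\Omega(\alpha/\log^2\alpha)$ bound for detecting a fixed graph on 11 nodes. The space for cycle detection, in contrast, can be reduced exponentially: $O(\log n)$ bits per node suffice for $O(\alpha)$ rounds.

## 1 Introduction

The links of a network usually change far less often than the data placed on them. Foerster et al. [12] introduced the *batch dynamic CONGEST* model for this situation. The communication graph is fixed, and the input is a labelling of its edges. After a batch of $\alpha$ label changes, the nodes must repair their solution, and they may use any state they have kept.

A problem whose outputs depend on constant-radius neighbourhoods can always be updated in $O(\alpha)$ rounds, by forwarding every change to all nearby nodes [12]. The basic question about such a problem is whether this universal algorithm can be beaten by a polynomial factor.

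### 1.1 Input-dynamic cycle detection

For cliques the answer is yes, since $O(\sqrt\alpha)$ rounds suffice [12]. For cycles the question was left open. When $k\ge5$, the bounds in [12] are $O(\alpha)$ and $\Omega(\sqrt\alpha/\log\alpha)$.

The square root has a simple cause. Consider a cut with $c$ edges. All changes can cross it in about $\alpha/c$ rounds. Alternatively, one side can report which pairs of cut edges it joins by short paths, which takes about $c$ rounds. One of these two numbers is at most $\sqrt\alpha$.

### 1.2 Motivation: the cost of not forwarding changes

The two strategies interfere with each other. Forwarding the changes helps only if the other side knows the previous input. An algorithm that summarises a large batch gives up this knowledge, and a later small batch can make the unreported edges relevant.

The lower bound framework of [12] does not capture this effect, because it analyses one batch applied to a commonly known input. We show that the effect raises the exponent from $1/2$ to $1$.

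## 2 Contributions

Table 1 lists the results. Throughout, $k$ is a constant, and the network has $n$ nodes, $m$ edges and diameter $D$.

**Table 1.** Entries marked † come from the universal algorithm of [12]. The last two lower bounds assume a running time bounded by a function of $\alpha$ alone. All lower bounds but the last allow randomisation. The previous bounds for the first two rows were $O(m\log n)$ space and $\Omega(\sqrt\alpha/\log\alpha)$ time.

| Problem | Time | Space | Time lower bound | Ref. |
|---|---|---|---|---|
| $k$-cycle detection, $k\ge6$ | $O(\alpha)$ | $O(\log n)$ | not $O(\alpha^{1-\varepsilon})$ | §5, §6.3 |
| $C_k$-freeness, $k=7$ or $k\ge9$ | $O(\alpha)$ | $O(\log n)$ | not $O(\alpha^{1-\varepsilon})$ | §5, §6.3 |
| $Q$-freeness, $Q$ a fixed 11-node graph | $O(\alpha)$† | $O(m\log n)$† | $\Omega(\alpha/\log^2\alpha)$ | §6.3 |
| negative $k$-cycle, $k\ge6$ | $O(\alpha)$† | $O(m\log n)$† | $\Omega(\alpha)$ | §6.4 |

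### 2.1 The exponent of cycle detection

Let $k\ge6$, and suppose an algorithm for $k$-cycle detection runs in $T(\alpha)$ rounds. We prove that for all $2\le\beta\le\alpha$,
$$T(\beta)=\Omega\Big(\frac{\beta}{\log\alpha}\Big)\qquad\text{or}\qquad T(\alpha)\,T(\beta)=\Omega\Big(\frac{\alpha}{\log^2\alpha}\Big).$$
Taking $\beta=\alpha$ recovers the bound of [12]. Taking $\beta$ much smaller rules out $O(\alpha^{1-\varepsilon})$ rounds, and even $O(\alpha/2^{(\log\alpha)^\delta})$ rounds for any $\delta>0$. This restricts the function $T$ as a whole; it does not say that every single value $T(\alpha)$ is nearly linear.

For $k=7$ and $k\ge9$, the same holds when just one node has to report that a cycle exists. It also holds for a general class of other patterns. (Section 6.3.)

### 2.2 Lower bounds at every batch size

For two problems we obtain bounds at all large $\alpha$, provided the running time is bounded by a function of $\alpha$ alone. Detecting a 7-cycle with two attached triangles needs $\Omega(\alpha/\log^2\alpha)$ rounds. Deterministically detecting a $k$-cycle of negative weight, $k\ge6$, needs $\Omega(\alpha)$ rounds, which is tight. (Sections 6.3 and 6.4.)

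### 2.3 Saving space

For every $k\ge3$, we give a deterministic $O(\alpha)$-round algorithm for $k$-cycle detection that keeps $O(\log n)$ bits per node between batches. For $k\ge6$, additional memory therefore cannot improve the exponent. (Section 5.)

### 2.4 Summary and open questions

For $k\ge6$, the space of the universal algorithm can be improved exponentially, while its time exponent cannot be improved at all. We do not settle the following questions.

- *Short cycles.* What are the exponents of $k$-cycle detection for $k\le5$, and of $C_6$- and $C_8$-freeness?
- *One batch size.* Can an algorithm tuned to one prescribed $\alpha$ save a polynomial factor at that size, for $k\ge6$?
- *Lower-order factors.* Can $k$-cycle detection for $k\ge6$ be done in $o(\alpha)$ rounds?

### 2.5 Technical overview

We use a cut of $2c$ edges. A large batch writes $M$ set disjointness instances, each a $c\times c$ matrix, on the two sides of the cut. Every matrix row is stored as the neighbourhood of one node. Hence a single insertion can connect a whole row to the cut, and $2c$ insertions turn any chosen instance into a question about $k$-cycles.

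Together the instances require $\Omega(Mc^2)$ bits of communication. Ignoring logarithms, either the large batch takes $Mc$ rounds or some small batch takes $c$ rounds. When $M$ is a large power of $c$, both amounts are nearly linear in the size of the respective batch.

## 3 Related work

### 3.1 Static lower bounds

The cycle lower bounds of [12] are lifted from static constructions of Drucker, Kuhn and Oshman [9] and of Korhonen and Rybicki [14]. Our networks share their encoding of set elements as pairs of cut edges, and they use parity and subdivision in a similar way to exclude unwanted cycles. Fischer et al. [11] give patterns whose static complexity approaches $n^2$ as the pattern grows. Our near-linear bounds in $\alpha$ hold for individual small patterns. Section 6.5 follows the style of Czumaj and Konrad [8], who bounded the reach of two-party arguments for cliques.

### 3.2 Changing communication networks

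Subgraph finding has also been studied when the topology itself changes [4, 6, 7]. The closest result is due to Censor-Hillel, Kolobov and Schwartzman [6]. They show that deterministic $k$-cycle *listing* needs $\Omega(\sqrt n/\log n)$ amortised rounds per change for $k\ge6$, and they too use later changes to expose structure built earlier. That bound does not carry over to a fixed network, where one change costs $O(1)$ rounds.

### 3.3 Preprocessing and queries

Loading an instance and then probing it in stages is a standard form of conditional lower bound for centralised dynamic algorithms; see Pătraşcu [17] and Abboud and Vassilevska Williams [1]. We adapt this scheme to two-party simulations, where it gives unconditional bounds. In CONGEST, Manoharan and Ramachandran [16] bound the sum of preprocessing and query rounds for distance sensitivity oracles.

### 3.4 Algebraic techniques

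The weights in our algorithm are the squared Vandermonde determinants of Brand, Dell and Husfeldt [5]. Alman and Hirsch [2] brought this technique to centralised dynamic algorithms. Fraigniaud and Olivetti [13] showed earlier that a $k$-cycle through a given edge can be found in $O(1)$ rounds.

## 4 Batch dynamic CONGEST model

We recall the model of [12]. Logarithms are to base two, and $[c]=\{1,\dots,c\}$.

### 4.1 Networks and problems

The network is a connected graph $G=(V,E)$ whose nodes have distinct $O(\log n)$-bit identifiers. In a synchronous round, each edge carries $B=\Theta(\log n)$ bits in each direction. The input is an edge labelling $\ell$. When the labels are $0$ and $1$, the edges labelled $1$ form the *input graph* $H$. We consider three problems with outputs in $\{0,1\}$.

- In *$k$-cycle detection*, a node outputs $1$ if and only if it lies on a $k$-cycle of $H$.
- In *$P$-freeness*, some node outputs $1$ if and only if $H$ has a subgraph, not necessarily induced, isomorphic to $P$.
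- In the *negative $k$-cycle* problem, labels are polynomially bounded integer weights or $\infty$. Some node outputs $1$ if and only if a $k$-cycle of negative total weight exists.

### 4.2 Batch dynamic algorithms

An algorithm specifies, for each labelled network, a nonempty set of *valid* assignments of auxiliary states to the nodes. Each node reads its output from its own state, and valid assignments give correct outputs.

In an update, a node receives its state and the old and new labels of its incident edges. Starting from a valid assignment for the old labelling, the nodes must halt in a valid assignment for the new one. *Space* is the largest number of bits in an auxiliary state.

Let $T_G(\alpha)$ be the least integer $t\ge1$ such that on $G$, from every valid assignment, every batch of at most $\alpha$ changes is processed correctly within $t$ rounds. For a randomised algorithm, we require this with probability at least $2/3$. This covers the Monte Carlo and Las Vegas variants of [12], up to a factor of three for expected running times. Note that $T_G$ is nondecreasing. We say that the algorithm *runs in $T(\alpha)$ rounds* if $T_G(\alpha)\le T(\alpha)<\infty$ for all $G$ and $\alpha$.

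## 5 Cycle detection in logarithmic space

Fix $k\ge3$. For nodes $w_1,\dots,w_k$, define
$$\Delta(w_1,\dots,w_k)=\prod_{s<t}\big(\mathrm{ID}(w_s)-\mathrm{ID}(w_t)\big)^2 .$$
This function is symmetric. It is zero if a node repeats and positive otherwise. Let $\Phi_H(w)$ be the sum of $\Delta$ over all $k$-cycles of $H$ through $w$. Then $\Phi_H(w)$ has $O(\log n)$ bits, and it is positive exactly when $w$ lies on a $k$-cycle.

**Lemma 1.** *Let $H\subseteq G$, and let $e=\{u,v\}$ be a distinguished edge of $G$. Every node $w$ can compute $\Phi_{H+e}(w)-\Phi_{H-e}(w)$ in $k-1$ steps, each sending $O(\log n)$ bits per edge.*

*Proof.* The $k$-cycles of $H+e$ that use $e$ correspond bijectively to the paths with $k$ nodes from $u$ to $v$ in $H$. Walks with a repeated node have $\Delta=0$. The required difference is therefore
$$\sum_{t=1}^{k}\ \sum_{\substack{\text{walks }w_1,\dots,w_k\text{ in }H\\ w_1=u,\ w_t=w,\ w_k=v}}\Delta(w_1,\dots,w_k).\tag{1}$$

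Expand $\Delta=\sum_d\lambda_d\prod_s\mathrm{ID}(w_s)^{d_s}$, where $d$ ranges over the constant-size set $\{0,\dots,2k-2\}^k$. Let $A^d_1$ be the indicator function of $u$, and let $R^d_k$ be that of $v$. Define
$$A^d_{t+1}(w)=\sum_{\{w,w'\}\in H}A^d_t(w')\,\mathrm{ID}(w')^{d_t},\qquad R^d_{t-1}(w)=\sum_{\{w,w'\}\in H}R^d_t(w')\,\mathrm{ID}(w')^{d_t}.$$
Splitting each walk at position $t$ shows that (1) equals
$$\sum_{t,d}\lambda_d\,A^d_t(w)\,\mathrm{ID}(w)^{d_t}R^d_t(w).$$
Each step of the recurrences sends a constant number of $O(\log n)$-bit integers over each edge. ∎

**Theorem 2.** *For every fixed $k\ge3$, there is a deterministic algorithm for $k$-cycle detection that runs in $O(\alpha)$ rounds and uses $O(\log n)$ space. The nodes need not know $\alpha$.*

*Proof.* The state of $w$ is $\Phi_H(w)$. Order the edges lexicographically by the identifiers of their endpoints, which neighbours exchange in the first round.

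For a changed edge $e$, let $H_e$ be the graph given by the new labels on edges before $e$ and the old labels elsewhere. A node that hears of $e$ can determine its incident edges in $H_e$. Let $\sigma_e=1$ for an insertion and $\sigma_e=-1$ for a deletion. By telescoping, the state of $w$ must change by
$$\sum_{e\text{ changed}}\sigma_e\big(\Phi_{H_e+e}(w)-\Phi_{H_e-e}(w)\big).$$

We run Lemma 1 for all changed edges in parallel. Messages are tagged with $(e,\sigma_e)$, and zero values are not sent. In each step, a node sends $O(\alpha)$ messages and then an end marker over each incident edge of $G$. It starts the next step once it has received all markers. By induction, all nodes complete step $t$ within $O(t\alpha)$ rounds. After step $k-1$, each node updates its state and halts. ∎

## 6 Lower bounds

We recall the facts we need from communication complexity, develop the framework, and then apply it.

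### 6.1 Two-party communication complexity

Player 0 holds $x$, player 1 holds $y$, and both must learn $F(x,y)\in\{0,1\}$. We write $\mathsf{CC}(F)$ for the deterministic communication complexity and $\mathsf{RCC}(F)$ for the public-coin complexity with error $1/3$. We use two standard facts [15, 18].

- Let $\mathsf{INT}_N(x,y)=1$ if and only if $x,y\in\{0,1\}^N$ have a common $1$. Then $\mathsf{RCC}(\mathsf{INT}_N)=\Omega(N)$.
- Suppose $F=0$ on a set $S$ of input pairs, and any distinct $(x,y),(x',y')\in S$ satisfy $F(x,y')=1$ or $F(x',y)=1$. Then $S$ is a *fooling set*, and $\mathsf{CC}(F)\ge\log|S|$.

### 6.2 Lower bound framework

**Definition 3.** Let $F_1,\dots,F_M$ be Boolean functions of $(x,y)$. A *two-batch instance* of a problem, with batch sizes $(\alpha,\beta)$ and cut size $C$, consists of

- a network $G$ with a partition $V=V_0\cup V_1$ crossed by $C\ge1$ edges,
- a set $W\subseteq V$, and
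- labellings $\ell_0$, $\ell(x,y)$ and $\ell_1(x,y),\dots,\ell_M(x,y)$.

These must satisfy the following conditions.

1. The labelling $\ell_0$ is fixed. In the other labellings, labels of edges incident to $V_0$ do not depend on $y$, and labels of edges incident to $V_1$ do not depend on $x$.
2. The labelling $\ell(x,y)$ differs from $\ell_0$ on at most $\alpha$ edges. For $b\in[M]$, the labelling $\ell_b(x,y)$ differs from $\ell(x,y)$ on at most $\beta$ edges.
3. For $b\in[M]$, in every correct output for $\ell_b(x,y)$, some node of $W$ outputs $1$ if and only if $F_b(x,y)=1$.

**Theorem 4.** *Given a two-batch instance, let $F=F_1\vee\dots\vee F_M$. Every deterministic algorithm satisfies*
$$T_G(\alpha)+M\,T_G(\beta)=\Omega\Big(\frac{\mathsf{CC}(F)}{CB}\Big).$$
*Every randomised algorithm satisfies the same bound with $\mathsf{RCC}$ in place of $\mathsf{CC}$.*

*Proof.* Player $i$ simulates the nodes of $V_i$. By condition 1, each player knows the labels needed for this, so one round costs $O(CB)$ bits.

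The players agree in advance on a valid assignment for $\ell_0$. They simulate the update to $\ell(x,y)$ for $T_G(\alpha)$ rounds, and each saves the resulting states of its own nodes.

To *test* an index $b$, they start from the saved states and simulate the update to $\ell_b(x,y)$ for $T_G(\beta)$ rounds. They then exchange two bits to learn whether a node of $W$ outputs $1$. For a deterministic algorithm, the answer is $F_b(x,y)$. Testing every index once computes $F$ with
$$O\big(CB\,(T_G(\alpha)+M\,T_G(\beta))\big)\tag{2}$$
bits, which proves the first claim.

For a randomised algorithm, the players stop each simulation at its deadline and continue arbitrarily after a failure. With probability at least $2/3$, the saved states are valid. Condition on any such states. Tests with fresh randomness are then independent, and each is correct with probability at least $2/3$.

It remains to compute an OR from noisy tests, as in [10]. For $b=1,\dots,M$ in turn, the players repeat test $b$ until the answers $0$ outnumber the answers $1$ by seven. They output $0$ if this process ends within $2100M$ tests, and otherwise they stop and output $1$.

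- If $F=0$, the difference between the two counts has drift at least $1/3$ per test. Each index then takes at most $21$ tests in expectation. By Markov's inequality, the output is wrong with probability at most $1/100$.
- If $F_b=1$ for some $b$, the difference for this index increases with probability at most $1/3$ in each test. It ever reaches seven with probability at most $2^{-7}$.

The overall success probability exceeds $0.65$. The majority of a constant number of independent runs succeeds with probability at least $2/3$, and the cost is still bounded by (2). ∎

**Remark 5.** The proof places no limit on space, and the nodes may know $G$ and $\ell_0$. They may also be told the size of each batch, since the players can compute it with $O(\log n)$ bits.

Most of our instances have the following form.

**Definition 6.** A problem has an *intersection family with switching cost $s(c)$* if, for all $c,M\ge1$, it has a two-batch instance with

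- $O(Mc^2)$ nodes, diameter $O(1)$ and cut size $O(c)$,
- batch sizes $(2Mc^2,\,s(c))$, and
- inputs $x,y\in\{0,1\}^{[M]\times[c]\times[c]}$ and functions $F_b(x,y)=\bigvee_{i,j}(x_{bij}\wedge y_{bij})$.

**Theorem 7.** *Suppose a problem has an intersection family with switching cost $2c$. Then there is a constant $K$ with the following property. Let $2\le\beta\le\alpha$. Let a possibly randomised algorithm satisfy $T_G(\alpha)\le t_\alpha$ and $T_G(\beta)\le t_\beta$ on all networks with at most $K\alpha$ nodes and diameter at most $K$. Then*
$$t_\beta\ge\frac{\beta}{K\log\alpha}\qquad\text{or}\qquad t_\alpha t_\beta\ge\frac{\alpha}{K\log^2\alpha}.$$
*If the switching cost is $2$, the second inequality always holds.*

*Proof.* In the family, $F=\mathsf{INT}_{Mc^2}$ and $B=O(\log(2Mc^2))$. By Theorem 4, there is a constant $0<\gamma\le1$ such that each instance satisfies
$$T_G(2Mc^2)+M\,T_G(s(c))\ \ge\ \frac{\gamma Mc}{\log(2Mc^2)}.\tag{3}$$

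By monotonicity, we may assume $1\le t_\beta\le t_\alpha$. Put $L=\log\alpha$ and $c=\lceil 2t_\beta L/\gamma\rceil$, so that $c\le3t_\beta L/\gamma$. There are three cases.

If $s(c)>\beta$, then $2c>\beta$, and hence $t_\beta>\gamma\beta/(6L)$. This case cannot occur when the switching cost is $2$.

If $2c^2>\alpha$, then $t_\alpha t_\beta\ge t_\beta^2>\gamma^2\alpha/(18L^2)$.

Otherwise, take $M=\lfloor\alpha/(2c^2)\rfloor\ge\alpha/(4c^2)$. For $K$ large enough, the assumed time bounds apply to the instance with parameters $c$ and $M$. Then (3) gives $t_\alpha+Mt_\beta\ge\gamma Mc/L$. Since $t_\beta\le\gamma c/(2L)$, we obtain
$$t_\alpha\ge\frac{\gamma Mc}{2L}\ge\frac{\gamma\alpha}{8cL}\ge\frac{\gamma^2\alpha}{24\,t_\beta L^2}.\qquad∎$$

**Corollary 8.** *Suppose a problem has an intersection family with switching cost $2c$. Fix $\varepsilon,\delta\in(0,1)$ and $a\ge0$. The following hold also for randomised algorithms.*

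*(a) No algorithm satisfies*
$$T_G(\alpha)=O\Big(\frac{\alpha}{2^{(\log\alpha)^\delta}}\log^a n+D\Big)$$
*for all $G$ and all $\alpha\ge2$. In particular, none runs in $O(\alpha^{1-\varepsilon})$ rounds.*

*(b) Suppose an algorithm runs in $T(\alpha)$ rounds. For every sufficiently large $\beta$, we have $T(r)>r^{1-\varepsilon}$ for at least one $r\in\{\beta,\lceil\beta^{1/\varepsilon}\rceil\}$.*

*Proof.* For (a), let $\alpha\to\infty$, and put $L=\log\alpha$ and $\beta=\lceil2^{L^\delta/2}\rceil$. In Theorem 7 we can take
$$t_\beta=O\big(\beta L^a\,2^{-(L^\delta/2)^\delta}\big),\qquad t_\alpha=O\big(\alpha L^a\,2^{-L^\delta}\big).$$
Then $t_\beta=o(\beta/L)$ and $t_\alpha t_\beta=O(\alpha L^a2^{-L^\delta/2})=o(\alpha/L^2)$, a contradiction.

For (b), put $\alpha=\lceil\beta^{1/\varepsilon}\rceil$. If the claim fails, we can take $t_\beta=\beta^{1-\varepsilon}$ and $t_\alpha=\alpha^{1-\varepsilon}\le\alpha/\beta$. Then $t_\alpha t_\beta\le\alpha/\beta^\varepsilon$. Since $\log\alpha=O(\log\beta)$, both alternatives of Theorem 7 fail for large $\beta$. ∎

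### 6.3 Instantiations

**The network.** Fix constants $p,q\ge1$. The network $G_{p,q}(c,M)$ has two mirrored halves. The first half contains

- *row nodes* $u_i$ and *column nodes* $v_j$, for $i,j\in[c]$;
- a *selector* $z_{bi}$ and a *switch edge* $\{z_{bi},u_i\}$, for all $b\in[M]$ and $i\in[c]$;
- a *data path* with $p$ edges from $z_{bi}$ to $v_j$, for all $b,i,j$. Its edge at $z_{bi}$ is the *data edge* $(b,i,j)$.

The second half is a copy with nodes $u'_i,v'_j,z'_{bi}$. We join $v_j$ to $v'_j$ by an edge, and $u_i$ to $u'_i$ by a path with $q$ edges. All paths have new interior nodes.

Let $V_1$ be the second half and $V_0$ the rest. The cut has $2c$ edges. The network has $O(Mc^2)$ nodes and diameter $O(p+q)$.

**The labellings.** In $\ell_0$, data and switch edges have label $0$, and all other edges have label $1$. To obtain $\ell(x,y)$, label the data edge $(b,i,j)$ with $x_{bij}$ in the first half and with $y_{bij}$ in the second. To obtain $\ell_b(x,y)$, also insert the $2c$ switch edges at $z_{bi}$ and $z'_{bi}$, $i\in[c]$. Thus both batches consist of insertions only. Let $H_b$ be the input graph of $\ell_b(x,y)$.

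Let $Z_{ij}$ denote the cycle
$$u_i\ \text{–}\ z_{bi}\ \overset{p}{\cdots}\ v_j\ \text{–}\ v'_j\ \overset{p}{\cdots}\ z'_{bi}\ \text{–}\ u'_i\ \overset{q}{\cdots}\ u_i .$$
It has length $2p+q+3$, and it lies in $H_b$ if and only if $x_{bij}=y_{bij}=1$.

**Lemma 9.** *Let $k=2p+q+3$.*

*(a) Every $k$-cycle of $H_b$ through $u_i$ equals $Z_{ij}$ for some $j$.*

*(b) Every cycle of $H_b$ that avoids $u_1,\dots,u_c$ has even length at least $4p$.*

*Proof.* Call the path $z_{bi},u_i,\dots,u'_i,z'_{bi}$ the $i$th *bridge*. It has $q+2$ edges, and its interior nodes have degree two in $H_b$. A cycle that meets its interior therefore contains all of it.

(a) The rest of the cycle is a path from $z_{bi}$ to $z'_{bi}$ with $2p+1$ edges. It starts with a full data path to some $v_j$ and ends with a full data path from some $v'_{j'}$. The one remaining edge joins $v_j$ to $v'_{j'}$, so $j=j'$.

(b) Such a cycle uses only data paths and edges $\{v_j,v'_j\}$. These form a bipartite graph: place the nodes $z,v,v',z'$ on levels $0,p,p+1,2p+1$, so that every edge joins consecutive levels.

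Removing all selectors from this graph leaves one tree for each $j$, and the edges at any one selector lead to different trees. The cycle thus contains at least two selectors. It contains two full data paths at each of them, so its length is at least $4p$. ∎

**Theorem 10.** *The following problems have intersection families with switching cost $2c$:*

- *$k$-cycle detection, for every fixed $k\ge6$;*
- *$C_k$-freeness, for $k=7$ and every fixed $k\ge9$.*

*Hence Theorem 7 and Corollary 8 apply. In particular, no deterministic or randomised algorithm for these problems runs in $O(\alpha^{1-\varepsilon})$ rounds, for any $\varepsilon>0$.*

*Proof.* Only condition 3 of Definition 3 remains to be checked.

For detection, take $p=1$, $q=k-5$ and $W=\{u_1,\dots,u_c\}$. The condition follows from Lemma 9(a).

For freeness, take $W=V$. If $k\ge7$ is odd, let $p=1$ and $q=k-5$. If $k\ge10$ is even, let $p=\lfloor k/4\rfloor+1$ and $q=k-2p-3$. Then $4p>k$. Moreover, $q=1$ for $k=10$, and $q\ge k/2-5\ge1$ for $k\ge12$. In both cases, Lemma 9(b) forces every $k$-cycle through some $u_i$, and Lemma 9(a) applies. ∎

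**Other patterns.** A graph $P$ is a *core* if every homomorphism from $P$ to itself is an automorphism. The argument for odd cycles extends to many cores.

**Theorem 11.** *Let $P$ be a fixed connected core with an induced cycle through two nodes $z,z'$ whose distance in $P$ is at least three. Then $P$-freeness has an intersection family with switching cost $2c$.*

*Proof.* The nodes $z,z'$ split the cycle into two arcs, which we call the row arc and the column arc. Replace $z$ and $z'$ by selectors $z_{bi}$ and $z'_{bi}$. Replace the interior of each arc by $c$ disjoint copies, and keep one copy of every other node.

Join $z_{bi}$ by a switch edge to the first node in copy $i$ of the row arc. Join it by the data edge $(b,i,j)$ to the first node in copy $j$ of the column arc. Join $z'_{bi}$ to the last nodes in the same way. For each edge of $P$ with an endpoint off the cycle, join all copies of one endpoint to all copies of the other. Since the cycle is induced, this accounts for every edge of $P$. The network has $O(Mc)$ nodes and constant diameter. Use the same labellings as before, with $W=V$.

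Let $V_0$ consist of the copies of $z$ and of its neighbours. As $z$ and $z'$ are at distance at least three, no cut edge touches a selector. Every edge of $P$ that avoids $z$ and $z'$ has at most $c$ copies, so the cut has size $O(c)$.

If $x_{bij}=y_{bij}=1$, then $H_b$ contains $P$. Conversely, an embedding of $P$ into $H_b$, followed by the projection to $P$, is an automorphism. Composing with its inverse, we may assume that the embedding maps every node to one of its own copies. The switch edges then force the selectors to be $z_{bi}$ and $z'_{bi}$ for a common $i$. The column arc gives a $j$ with $x_{bij}=y_{bij}=1$. ∎

**A pattern with constant switching cost.** Take a 7-cycle and two of its nodes at distance three. Attach to each a triangle with two new nodes. Call the resulting 11-node graph $Q$.

**Theorem 12.** *If a possibly randomised algorithm for $Q$-freeness runs in $T(\alpha)$ rounds, then $T(2)\,T(\alpha)=\Omega(\alpha/\log^2\alpha)$ for all $\alpha\ge2$.*

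*Proof.* By Theorem 7, it suffices to give an intersection family with switching cost $2$.

Start with $G_{1,2}(c,M)$. For each $b$, add adjacent nodes $g_b,h_b$ to $V_0$, and join both to all $z_{bi}$, $i\in[c]$. Add $g'_b,h'_b$ to $V_1$ symmetrically. In $\ell_0$, the data edges and the edges $\{g_b,h_b\}$ and $\{g'_b,h'_b\}$ have label $0$. All other edges, including the switch edges, have label $1$. The large batch writes $x$ and $y$ on the data edges. The $b$th small batch inserts $\{g_b,h_b\}$ and $\{g'_b,h'_b\}$. Let $W=V$.

If $x_{bij}=y_{bij}=1$, then $Z_{ij}$ and the triangles $\{z_{bi},g_b,h_b\}$ and $\{z'_{bi},g'_b,h'_b\}$ form a copy of $Q$.

Conversely, every triangle of the input graph has one of these two forms, for some $i$. The two triangles in a copy of $Q$ are disjoint, so they lie in different halves. Any path between them contains a *crossing*, that is, a subpath between selectors of different halves with no selector in its interior. A crossing either has length three and uses an edge $\{v_j,v'_j\}$, or has length four and passes through some $u_i$ and $u'_i$.

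The path of length three between the attachment nodes is therefore itself a crossing. It has the form $z_{bi},v_j,v'_j,z'_{bi'}$, so $x_{bij}=y_{bi'j}=1$. The path of length four has the same endpoints. It cannot contain a crossing of length three, as its remaining edge would join two selectors. It thus passes through $u_i$ and $u'_i$, which gives $i'=i$. ∎

### 6.4 Lower bound for negative cycles

With weights, every change can carry $\log n$ bits. This cancels the bandwidth factor and gives a tight bound.

**Theorem 13.** *Fix $k\ge6$. Every deterministic algorithm for the negative $k$-cycle problem that runs in $T(\alpha)$ rounds has $T(\alpha)=\Omega(\alpha)$, where the constant may depend on the algorithm. This matches the $O(\alpha)$ universal algorithm of [12].*

*Proof.* Replacing $T(\alpha)$ by $\max_G T_G(\alpha)$, we may assume that $T$ is nondecreasing. Use the network $G_{1,k-5}(c,M)$, and let $n$ be its number of nodes. The entries $x_{bij}$ and $y_{bij}$ now lie in $\{0,\dots,n-1\}$.

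In $\ell_0$, switch edges have weight $\infty$ and all other edges have weight $0$. The large batch writes $x$ and $y$ as weights on the data edges. The $b$th small batch gives weight $-(n-1)$ to the switch edges at $z_{bi}$ and weight $0$ to those at $z'_{bi}$, for all $i$. Let $W=V$.

The edges of finite weight form the graph $H_b$ with all data edges present. A negative cycle contains a negative edge, and hence some $u_i$. By Lemma 9(a), every negative $k$-cycle is one of the $Z_{ij}$, whose weight is $x_{bij}+y_{bij}-(n-1)$. We thus have a two-batch instance in which $F=1$ if and only if $x_{bij}+y_{bij}<n-1$ in some coordinate.

Consider the $n^{Mc^2}$ pairs with $x_{bij}+y_{bij}=n-1$ in every coordinate. They form a fooling set: if $x$ and $x'$ differ in a coordinate, then one of the two mixed pairs has sum below $n-1$ there. Hence $\mathsf{CC}(F)\ge Mc^2\log n$. By Theorem 4, there is a constant $\gamma>0$ such that
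$$T(2Mc^2)+M\,T(2c)\ge\gamma Mc\qquad\text{for all }c,M\ge1 .$$

If $T(2c)\ge\gamma c/2$ for every $c$, the claim follows by monotonicity. Otherwise, fix a $c$ with $T(2c)<\gamma c/2$. Then $T(2Mc^2)\ge\gamma Mc/2$ for every $M$, and so
$$T(\alpha)\ge\frac{\gamma c}{2}\Big\lfloor\frac{\alpha}{2c^2}\Big\rfloor=\Omega(\alpha).\qquad∎$$

### 6.5 Limits of a single batch size

Finally, we make the observation of Section 1.1 precise.

**Proposition 14.** *Fix $k\ge3$ and $\alpha\ge1$, and let $G$ have a partition $V_0\cup V_1$ with $C\ge1$ cut edges. Suppose both players know $G$ and the initial labelling, and player $i$ sees all changes on edges incident to $V_i$. Under any sequence of batches of size at most $\alpha$, the players can deterministically maintain the outputs of $k$-cycle detection on their own sides with $O(C\sqrt\alpha\log n)$ bits per batch.*

*Proof.* If $C\ge\sqrt\alpha$, the players exchange all changes, using $O(\alpha\log n)$ bits per batch.

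Otherwise, they recompute the outputs after each batch by colour coding. There is a family of $O(\log n)$ maps $V\to[k]$ such that every set of $k$ nodes is coloured injectively by one of them [3]. Consider a map in the family, a set $S\subseteq[k]$, and two possibly equal endpoints $w,w'\in V_1$ of cut edges. For each such choice, player 1 reports whether $H[V_1]$ has a path from $w$ to $w'$ that uses each colour of $S$ once and no other colour. This takes $O(C^2\log n)$ bits.

A $k$-cycle through a node of $V_0$ is coloured injectively by some map, and its maximal segments in $V_1$ are paths of this kind. Conversely, segments with disjoint colour sets are node-disjoint. Player 0 can therefore decide which of its nodes lie on $k$-cycles. The other direction is symmetric. ∎

A simulation across a fixed cut charges $\Theta(C\log n)$ bits per round. If it bounds the time of every batch by the same value $T(\alpha)$, then by Proposition 14 it cannot prove more than $T(\alpha)=\Omega(\sqrt\alpha)$ for cycle detection. In particular, Theorem 10 cannot be obtained from the lower bound families of [12].

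## References

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*, 2014.

[2] J. Alman and D. Hirsch. Parameterized sensitivity oracles and dynamic algorithms using exterior algebras. *ICALP*, 2022. arXiv:2204.10819.

[3] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM* 42(4), 1995.

[4] M. Bonne and K. Censor-Hillel. Distributed detection of cliques in dynamic networks. *ICALP*, 2019.

[5] C. Brand, H. Dell and T. Husfeldt. Extensor-coding. *STOC*, 2018.

[6] K. Censor-Hillel, V. I. Kolobov and G. Schwartzman. Finding subgraphs in highly dynamic networks. *SPAA*, 2021. arXiv:2009.08208.

[7] Y.-J. Chang, L. Chen, Y. Chen, G. Mishra and M. Yang. The complexity landscape of dynamic distributed subgraph finding. arXiv:2411.11544.

[8] A. Czumaj and C. Konrad. Detecting cliques in CONGEST networks. *DISC*, 2018.

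[9] A. Drucker, F. Kuhn and R. Oshman. On the power of the congested clique model. *PODC*, 2014.

[10] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23(5), 1994.

[11] O. Fischer, T. Gonen, F. Kuhn and R. Oshman. Possibilities and impossibilities for distributed subgraph detection. *SPAA*, 2018.

[12] K.-T. Foerster, J. H. Korhonen, A. Paz, J. Rybicki and S. Schmid. Input-dynamic distributed algorithms for communication networks. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 5(1), 2021. arXiv:2005.07637.

[13] P. Fraigniaud and D. Olivetti. Distributed detection of cycles. *SPAA*, 2017.

[14] J. H. Korhonen and J. Rybicki. Deterministic subgraph detection in broadcast CONGEST. *OPODIS*, 2017.

[15] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[16] V. Manoharan and V. Ramachandran. Distributed distance sensitivity oracles. arXiv:2411.13728.

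[17] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. *STOC*, 2010.

[18] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106(2), 1992.
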